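# Optimal Quantization with Specified Output Distribution over a Noisy Channel Takes $k^{\Omega(k)}$ Time under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best scalar quantizer with $k$ outputs and a specified output distribution can be found by searching the $k!$ orders of its cells (Xu, 2026). We determine how far this search can be shortened when the output crosses a noisy channel and the minimum mean squared error (MMSE) at the receiver is to be minimized. Without noise, about $2^k$ steps suffice. Under the Exponential Time Hypothesis (ETH), a rank-one perturbation of a nearly noiseless channel raises the worst-case time to $k^{\Omega(k)}$. This holds for a uniform source when the output distribution is part of the instance, and for a uniform output when the source is part of the instance. With other channels it holds for every fixed source whose density is positive and Lipschitz near the median, including the Gaussian. In the two uniform cases we also locate the accuracy at which the difficulty sets in. If all but $d$ singular values of the channel coincide, where $1\le d\le k/\log\log k$, then additive accuracy $k^{-o(k/d)}$ is attainable in time $k^{o(k)}$, whereas accuracy $k^{-Ck/d}$ takes time $k^{\Omega(k)}$ under ETH, for a constant $C$.

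## I. Introduction

A quantizer that feeds a channel often has to use each input symbol with a given probability. Xu [1] showed that, without channel noise, the MMSE under this constraint is minimized by cutting the source into intervals, in the best of $k!$ orders. When the source or the output distribution is uniform, every order is optimal. The same paper proposes extending the method to noisy channels. A companion paper [2] does so for uniform inputs to a class of channels that includes the symmetric and erasure channels, where the order again does not matter. This leaves the question of how much of the factorial search is needed in general.

Several neighboring problems have been studied. Approximation of a distribution by atoms with prescribed weights is treated in [3]. For clustering on the line with prescribed sizes, NP-hardness results and an algorithm with running time proportional to $2^k$ appear in [4], [5]. Labeling quantizer cells for a noisy channel is the index assignment problem [6], a special case of the quadratic assignment problem (QAP). Some QAPs with a rank-one matrix are NP-hard [7], but NP-hardness does not separate $2^k$ from $k!$. Bounds of the form $k^{\Omega(k)}$ under ETH are known for permutation problems with richer data [8]–[10]. The closest is the bound of Cygan et al. [10] for the QAP with two general matrices. It does not apply here, because a scalar source forces one matrix to have rank one. We know of no earlier bound above $2^{\Omega(k)}$ for scalar sources.

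This paper shows that, under ETH, the factorial search for noisy channels is optimal up to a constant factor in the exponent. The bound holds in both cases where [1] needs no search, and for channels arbitrarily close to the noiseless one. The obstacle is that a cell can hold about $\log k$ bits of a hard instance, while the objective sees the cell only through one number, its centroid. We arrange the bits so that each constraint reads a single bit position, and then separate the positions by the Chinese remainder theorem. Storing logarithmically many bits in one choice, and guessing how often each value is used, are ideas from [8], [10]. Williams [11] and Chen [12] used Chinese remaindering to shorten inner products.

## II. Problem statement

Let $W$ have a continuous distribution function, mean zero, variance at most one, and quantile function $Q$. Let $P_X=(p_1,\ldots,p_k)$ have positive entries, and let $P_{Y|X}$ be a channel with finitely many outputs. The problem is

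$$\min_{f:\ X=f(W)\sim P_X}\ \mathrm{mmse}(W|Y). \tag{1}$$

An *order* is a permutation $\sigma$ of $\{1,\ldots,k\}$. It defines the quantizer whose cells, from left to right, are intervals with labels $\sigma(1),\ldots,\sigma(k)$ and the corresponding probabilities. An order is *$\varepsilon$-optimal* if its MMSE exceeds (1) by at most $\varepsilon$. The algorithms we consider receive $P_X$ and $P_{Y|X}$ as rational numbers and return an order.

Give $\mathbb R^k$ the inner product $\langle a,b\rangle=\sum_x p_xa_xb_x$. On the $(k-1)$-dimensional space of zero-mean vectors, define $T:\ m\mapsto \mathbb E[m_X|Y]$, with values in $L^2(P_Y)$. The *defect* of the channel is $k-1$ minus the largest multiplicity of an eigenvalue of $T^*T$. The noiseless channel has defect zero. So does the channel that keeps its input with probability $\rho$ and otherwise redraws it from $P_X$. For uniform $P_X$, this is the $k$-ary symmetric channel. Our main hard channels are its perturbations

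$$P_{Y|X}(y|x)=\rho\,\mathbf 1\{y=x\}+(1-\rho)p_y-\eta\,p_y\sum_{e=1}^d\varphi_e(x)\varphi_e(y), \tag{2}$$

where $\eta>0$ and the vectors $\varphi_e$ have zero mean.

ETH, together with the sparsification lemma, gives a constant $s_0>0$ such that 3-SAT with $m$ clauses cannot be decided in time $O(2^{s_0m})$ [13]. Logarithms are to base 2, and $k$ is taken to be large.

## III. Derivation of the bounds

### A. Problem conversion and upper bounds

A quantizer has the centroid vector $m_x=\mathbb E[W|X=x]$. This vector has zero mean and $\|m\|\le1$, and

$$\mathrm{mmse}(W|Y)=\mathbb E[W^2]-\|Tm\|^2. \tag{3}$$

Write $m^\sigma$ for the centroid vector of the order $\sigma$. We first extend the structure theorem of [1] to noisy channels.

**Lemma 1.** *If $\sigma$ sorts $z\in\mathbb R^k$ increasingly, then $\langle z,m^\sigma\rangle\ge\langle z,m\rangle$ for the centroid vector $m$ of every admissible quantizer. Moreover, some order attains (1).*

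*Proof.* Summation by parts gives

$$\langle z,m\rangle=-\sum_{j<k}\big(z_{\sigma(j+1)}-z_{\sigma(j)}\big)\sum_{i\le j}p_{\sigma(i)}m_{\sigma(i)}.$$

Each inner sum is the integral of $W$ over an event of fixed probability. As in [1, Lemma 2], it is smallest when that event is a left tail. This proves the first claim.

Given any $m$, apply the first claim to $z=T^*Tm$. Then $\|Tm\|\,\|Tm^\sigma\|\ge\langle z,m^\sigma\rangle\ge\|Tm\|^2$, so $\sigma$ is at least as good as $m$. ∎

The following upper bounds use standard methods. We count arithmetic operations and evaluations of integrals of $Q$, given an eigendecomposition of $T^*T$.

**Theorem 1.** *For a channel of defect $d$ and $0<\varepsilon\le1/2$, an $\varepsilon$-optimal order can be found in*

$$\min\big\{k!,\ \ 2^k(k/\varepsilon)^{O(d)},\ \ (1/\varepsilon)^{O(k)}\big\}$$

*steps, up to a polynomial factor. For $d=0$, the second bound gives an exactly optimal order.*

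*Proof.* The first bound follows from Lemma 1.

For the second, write

$$\|Tm\|^2=\gamma\|m\|^2+\sum_{e\le d}\kappa_e\langle\psi_e,m\rangle^2,$$

with $\gamma\ge0$, $|\kappa_e|\le1$ and orthonormal $\psi_e$. Build the order from left to right. The centroid of the next cell depends only on its label and on the set of labels already used. Round each term $p_x\psi_e(x)m_x$ to a multiple of $\varepsilon/(6kd)$. By Cauchy–Schwarz, the rounded partial sums lie in $[-2,2]$. For each set of labels and each $d$-tuple of rounded sums, keep the prefix with the largest $\sum p_xm_x^2$. There are $2^k(k/\varepsilon)^{O(d)}$ states, and rounding changes the objective of any order by at most $\varepsilon/2$. For $d=0$ no rounding occurs.

For the third bound, take a grid of mesh $\varepsilon/(2\sqrt k)$ in the unit ball of the range of $T$. It has $(1/\varepsilon)^{O(k)}$ points. For each grid point $v$, try the order $\sigma$ that sorts $T^*v$. Let $m^*$ be optimal. Some $v$ is within $\varepsilon/2$ of the unit vector along $Tm^*$, and for this $v$ Lemma 1 gives

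$$\|Tm^\sigma\|\ge\langle T^*v,m^\sigma\rangle\ge\langle T^*v,m^*\rangle\ge\|Tm^*\|-\varepsilon/2.$$

Since $\|Tm^*\|\le1$, the loss in (3) is at most $\varepsilon$. ∎

### B. Packing a Boolean system into few integer unknowns

A *sparse system* has $N$ unknowns in $\{0,1\}$ and at most $N$ linear equations. Each equation has at most five terms, coefficients $\pm1$, and an integer right-hand side in $[-5,5]$. Each unknown occurs in at most three equations.

Under ETH there is $s_1>0$ such that solvability of sparse systems cannot be decided in time $O(2^{s_1N})$. To see this, give each occurrence of a variable in a 3-SAT formula its own unknown, and equate consecutive copies. Then replace a clause with literals $l_1,l_2,l_3$ by $l_1+l_2+l_3-u-u'=1$, where $u,u'$ are new unknowns.

Fix an integer $r$ with $2\le r\le\frac12\log N$. For $\beta\in\{0,1\}^{\mathbb Z_r}$ and $s\in\mathbb Z_r$, let $\beta^{(s)}_a=\beta_{a-s}$, and let $\mathbf e_s$ be the indicator vector of $s$. We call

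$$(\beta,\ \beta^{(s)},\ \mathbf e_s)\in\{0,1\}^{3r}$$

a *word* of shift $s$, and we call the $3r$ coordinates *layers*. Given a list of words, a *check* is a linear equation on their entries in one layer. Its *residual* is its left side minus its right side.

**Lemma 2.** *From a sparse system one can compute, in polynomial time, checks on $n_0=O(N/r)$ unknown words that can all be satisfied if and only if the system is solvable. Each layer has $O(N/r)$ checks, and every residual is an integer in $[-10,10]$.*

*Proof.* Give the unknowns addresses in $\mathbb Z_r$ cyclically. Each address then belongs to the unknowns of at most $3\lceil N/r\rceil$ terms. Group the equations by the tuple of addresses of their unknowns, which makes at most $5r^5$ groups. Within each group, give the equations addresses in $\mathbb Z_r$ cyclically.

A term has *type* $(a,a')$ if its unknown has address $a$ and its equation has address $a'$. A group of $g$ equations whose tuple contains $a$ exactly $j$ times contributes at most $j(g/r+1)$ terms of type $(a,a')$. Hence each type has at most

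$$h=\big\lceil 3\lceil N/r\rceil/r\big\rceil+25r^5=O(N/r^2)$$

terms.

For each $s\in\mathbb Z_r$, create $h$ unknown words with intended shift $s$, so that $n_0=rh$. Store each term of type $(a,a')$ in position $a$ of a word with intended shift $a'-a$, using different words for different terms of the same type. Impose three kinds of checks.

1. Each word with intended shift $s$ has a 1 in layer $s$ of the third block.
2. For each unknown, the bits that store its terms are equal. If the unknown has address $a$, these bits all lie in layer $a$ of the first block.
3. Each equation holds for the bits that store its terms. If the equation has address $a'$, we read these bits in layer $a'$ of the second block.

The first kind forces the intended shifts, so the third kind reads the correct bits. The checks are therefore equivalent to the system. A layer carries at most $h$, $2\lceil N/r\rceil$ or $N/r+5r^5$ checks, respectively. Each residual is at most 10 in absolute value. ∎

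The next lemma turns each word into a single integer.

**Lemma 3.** *Let $1\le d\le N$ and $\ell=N/d+r\log r+\log N$. From a sparse system one can compute, in polynomial time, a set $\mathsf D\supseteq\{0,1,2\}$ of at most $(r+1)2^r$ nonnegative integers, and equations*

$$\sum_{i=1}^nA_{ei}w_i=b_e,\qquad e=1,\ldots,d+1, \tag{4}$$

*with $n=O((N+d\ell)/r)$. All the numbers are integers with $O(\ell)$ bits. The equations have a solution in $\mathsf D^n$ if and only if the sparse system is solvable.*

*Proof.* Split the checks of each layer into $d$ batches, possibly empty, of at most $g=O(1+N/(rd))$ checks each. Add the checks of a batch with weights $1,21,21^2,\ldots$. The combined residual is less than $21^g$ in absolute value, and it vanishes only if every residual in the batch vanishes.

For $\nu=1,\ldots,3r$, let $M_\nu$ be the least power of the $\nu$th prime that exceeds $21^g$. Put $M=\prod_\nu M_\nu$. Then

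$$\log M=O(rg+r\log r)=O(\ell).$$

Use the Chinese remainder theorem to choose the following integers, each congruence being required for every layer $\nu$.

- For each word $\omega$, choose $[\omega]\in[0,M)$ with $[\omega]\equiv\omega_\nu\pmod{M_\nu}$.
- For $e\le d$ and $i\le n_0$, choose $A_{ei}\in[0,M)$ congruent modulo $M_\nu$ to the coefficient of word $i$ in the $e$th combined check of layer $\nu$.
- For $e\le d$, choose $b_e\in(-M,0]$ congruent modulo $M_\nu$ to the right-hand side of that check.

Modulo $M_\nu$, the number $\sum_iA_{ei}[\omega^i]-b_e$ equals the combined residual, whose absolute value is below $M_\nu$. Thus words $\omega^1,\ldots,\omega^{n_0}$ satisfy all the checks if and only if

$$\sum_{i\le n_0}A_{ei}[\omega^i]\equiv b_e\pmod M,\qquad e=1,\ldots,d. \tag{5}$$

It remains to turn the congruences into equations. Put $H=2^r(n_0+1)M$ and

$$\mathsf D=\{0,\ldots,2^r-1\}\cup\{H+[\omega]:\ \omega\text{ a word}\}.$$

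Introduce further unknowns $w_{e,j}$ for $1\le e\le d+1$ and $0\le j<J$, and impose

$$\sum_{i\le n_0}A_{ei}w_i-M\sum_{j<J}2^{rj}w_{e,j}=b_e\quad(e\le d),\qquad\quad \sum_{i\le n_0}w_i-\sum_{j<J}2^{rj}w_{d+1,j}=n_0H.$$

Suppose (5) holds, and set $w_i=H+[\omega^i]$. Each sum over $j$ must then equal a nonnegative integer with $O(\ell)$ bits. Its digits in base $2^r$ lie in $\mathsf D$, and $J=O(\ell/r)$ digits suffice.

Conversely, the last equation gives $\sum_{i\le n_0} w_i\ge n_0H$. If one of these $w_i$ were below $2^r$, the sum would be less than $(n_0-1)(H+M)+2^r<n_0H$. Hence each has the form $H+[\omega^i]$. Reducing the other equations modulo $M$ gives (5).

The number of unknowns is $n_0+(d+1)J=O((N+d\ell)/r)$. ∎

### C. From equations to orders

The objective (3) is homogeneous in the centroids, so we need homogeneous equations. For $\xi>0$, a *$\xi$-realization* consists of a source, an output distribution on $k$ symbols, vectors $z(\sigma)\in\mathbb Z^k$, and linear forms $F_0,\ldots,F_{d+1}$ on $\mathbb R^k$, such that:

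- **(R1)** $\|m^\sigma\|$ is the same for all orders.
- **(R2)** For some $\lambda>0$, every $\lambda m^\sigma$ equals $z(\sigma)$ plus a constant vector, up to an error of $k\xi$ in each coordinate.
- **(R3)** Each form has integer coefficients that sum to zero.

An order *passes* if all the forms vanish at $z(\sigma)$.

In the next two lemmas, $\xi<1/k$ is a power of $1/2$. The vectors $z(\sigma)$ and the forms are explicit, do not depend on $\xi$, and have entries of $O(\ell)$ bits. Also $\lambda=2^{O(\ell)}$, and the source and $P_X$ are described by numbers of $O(\ell+\log(1/\xi))$ bits.

**Lemma 4 (uniform source).** *There is a $\xi$-realization with $W$ uniform on $[-\frac12,\frac12]$ and $k=n+|\mathsf D|-1$, in which some order passes if and only if (4) has a solution in $\mathsf D^n$.*

*Proof.* Write $\mathsf D=\{0=t_0<t_1<\cdots<t_q\}$. Use *spacer* symbols $s_1,\ldots,s_q$ of lengths $a_j=t_j-t_{j-1}$, and *light* symbols $1,\ldots,n$ of length $\xi$. Let the probabilities be proportional to the lengths.

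A uniform source has $\|m^\sigma\|^2=(1-\sum_xp_x^3)/12$, which gives (R1). Let $z_x(\sigma)$ be the total length of the spacers before $x$ minus the total length of those after $x$. Since $2m^\sigma_x$ is the probability before $x$ minus the probability after it, (R2) holds with $\lambda=2(t_q+n\xi)$.

When the spacers are in increasing order, $z_{s_j}$ equals $\tau_j=t_{j-1}+t_j-t_q$. In every order,

$$\sum_ja_jz_{s_j}=0,\qquad \sum_ja_jz_{s_j}^2=S:=\frac13\Big(t_q^3-\sum_ja_j^3\Big)>0,\qquad |z_{s_2}-z_{s_1}|\ge t_2.$$

The first two identities are the mean and the variance decomposition of a uniform distribution on an interval of length $t_q$. The inequality holds because two spacers cannot overlap and $a_1+a_2=t_2$.

Put $\Delta=z_{s_2}-z_{s_1}$ and define

$$F_0(z)=t_2\sum_ja_j\tau_jz_{s_j}-S\Delta,\qquad F_e(z)=\sum_iA_{ei}\big(t_2(z_i-z_{s_1})+t_1\Delta\big)-2b_e\Delta.$$

These forms satisfy (R3). If $F_0(z)=0$, then Cauchy–Schwarz gives

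$$t_2S\ \ge\ t_2\Big|\sum_ja_j\tau_jz_{s_j}\Big|\ =\ S|\Delta|\ \ge\ t_2S.$$

Equality forces $(z_{s_j})_j=\pm\tau$, so the spacers are in increasing or decreasing order. Reversing an order negates $z$, so it suffices to consider the increasing order. In that order $\Delta=t_2$ and $F_0$ does vanish.

Each light symbol $i$ now sits at a boundary $w_i\in\mathsf D$ of the spacers, and every choice in $\mathsf D^n$ is possible. Since $z_i-z_{s_1}=2w_i-t_1$, we get $F_e(z)=2t_2\big(\sum_iA_{ei}w_i-b_e\big)$. ∎

**Lemma 5 (uniform output).** *Let $\mathsf M$ be a multiset of $n$ elements of $\mathsf D$. There is a $\xi$-realization with $k=n+2$, uniform $P_X$, and a piecewise constant source density with at most $k$ nonzero pieces, in which some order passes if and only if some arrangement of $\mathsf M$ solves (4).*

*Proof.* Let $t=\max\mathsf D$, let $S$ be the sum of $\mathsf M$, and put $Z=3nt$. Draw $V$ uniformly from the multiset $\mathsf M\cup\{0,Z\}$, and draw $U$ independently and uniformly from $[0,1]$. Let $W$ be $(V+\xi U)/Z$ minus its mean.

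The $k$ equiprobable cells do not depend on the order, which gives (R1). Let $z(\sigma)$ assign to each symbol the value of $V$ on its cell. Then (R2) holds with $\lambda=Z$, and $z(\sigma)$ ranges over all arrangements of $\mathsf M\cup\{0,Z\}$.

Name the symbols $1,\ldots,n,u,v$, and define

$$F_0(z)=Z\sum_{i\le n}(z_i-z_u)-S(z_v-z_u),\qquad F_e(z)=Z\sum_{i\le n}A_{ei}(z_i-z_u)-b_e(z_v-z_u).$$

These forms satisfy (R3). There are three places for the value $Z$.

- If $z_i=Z$ for some $i\le n$, then $F_0\ge Z(Z-nt)-nt^2>0$.
- If $z_u=Z$, then $F_0\le-nZ(Z-t)+ntZ<0$.
- If $z_v=Z$, then $\sum_{i\le n} z_i=S-z_u$, so $F_0=z_u\big(S-(n+1)Z\big)$.

Hence $F_0=0$ exactly when $z_v=Z$ and $z_u=0$. In that case $(z_1,\ldots,z_n)$ is an arrangement of $\mathsf M$, and $F_e=Z\big(\sum_iA_{ei}z_i-b_e\big)$. ∎

### D. From orders to channels

**Lemma 6.** *Fix a rational $\rho\in(0,1)$. For the realization of Lemma 4 or Lemma 5, one can compute in polynomial time a value of $\xi$, a channel (2) of defect at most $d$, and a number $\varepsilon=2^{-O(\ell)}$ with the following property. If some order passes, then every $\varepsilon$-optimal order passes. All the numbers in the instance have $O(\ell)$ bits.*

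*Proof.* Choose an integer $K=2^{O(\ell)}$ that exceeds $2|F_e(z(\sigma))|$ for all $e$ and $\sigma$. Replace $F_0,F_1,F_2$ by the single form $F_0+KF_1+K^2F_2$, which vanishes at $z(\sigma)$ exactly when all three do. This leaves $d$ forms $G_1,\ldots,G_d$, with coefficients bounded by some $B=2^{O(\ell)}$.

Take $\xi$ to be the largest power of $1/2$ below $1/(8dk^2B)$. By (R2) and (R3), $\lambda G_e(m^\sigma)$ is within $1/(8d)$ of the integer $G_e(z(\sigma))$. Therefore $E(\sigma)=\sum_eG_e(m^\sigma)^2$ satisfies

$$E(\sigma)\le\frac1{64\lambda^2}\ \text{ if $\sigma$ passes},\qquad E(\sigma)\ge\frac1{2\lambda^2}\ \text{ otherwise}. \tag{6}$$

Let $\varphi_e(x)$ be the coefficient of coordinate $x$ in $G_e$, divided by $p_x$. Then $\varphi_e$ has zero mean and $\langle\varphi_e,m\rangle=G_e(m)$. Choose a power of two $\eta=2^{-O(\ell)}$ with

$$\eta\sum_e\|\varphi_e\|_\infty^2\le\min\{\rho,1-\rho\}.$$

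The entries of (2) are then nonnegative, and each row sums to one.

The joint law $p_xP_{Y|X}(y|x)$ is symmetric in $x$ and $y$. Hence $P_Y=P_X$ and

$$T=\rho I-\eta R,\qquad Rm=\sum_e\langle\varphi_e,m\rangle\varphi_e.$$

The operator $R$ is positive semidefinite of rank at most $d$, so the defect is at most $d$. Since $\eta\|R\|\le\rho$, the quantity

$$\rho^2\|m^\sigma\|^2-\|Tm^\sigma\|^2=2\rho\eta\langle m^\sigma,Rm^\sigma\rangle-\eta^2\|Rm^\sigma\|^2$$

lies between $\rho\eta E(\sigma)$ and $2\rho\eta E(\sigma)$. By (R1), (3) and (6), the MMSE of a failing order exceeds that of a passing order by more than $\varepsilon=\rho\eta/(4\lambda^2)$. ∎

We can now state the main result.

**Theorem 2.** *Assume ETH and fix a rational $\rho\in(0,1)$. Consider channels of the form (2), in either of two settings:*

- *$W$ is uniform on $[-\frac12,\frac12]$, and $P_X$ is part of the instance;*
- *$P_X$ is uniform, and a piecewise constant source density with at most $k$ nonzero pieces is part of the instance.*

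*There are constants $c,C>0$ for which the following hold.*

1. *Let $d=d(k)$ be any polynomial-time computable integer function with $1\le d\le k/\log\log k$. No algorithm finds a $k^{-Ck/d}$-optimal order in time $O(k^{ck})$ on all instances of defect at most $d$ whose numbers have at most $C(k/d)\log k$ bits.*
2. *No algorithm finds a $k^{-C}$-optimal order in time $O(k^{ck/\log\log k})$ on all instances whose numbers have at most $C\log k$ bits.*

*Proof.* Start with a sparse system in $N$ unknowns. For part 1, put

$$k=\Big\lceil\frac{C_0N}{\log N}\Big\rceil,\qquad r=\Big\lfloor\tfrac12\log N\Big\rfloor,\qquad d'=\min\Big\{d(k),\Big\lfloor\frac N{\log N\log\log N}\Big\rfloor\Big\},$$

where $C_0$ is a constant chosen below. Apply Lemma 3 with $r$ and $d'$. Then $\ell=O(N/d')$, $n=O(N/\log N)$ and $|\mathsf D|=O(\sqrt N\log N)$, with absolute implied constants. Choose $C_0$ so that $n+|\mathsf D|+4\le k$. Add unknowns with zero coefficients until the realization has exactly $k$ symbols. Since $d(k)\le k/\log\log k$, we have $\ell=O\big((k/d(k))\log k\big)$.

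In the first setting, apply Lemmas 4 and 6, run the supposed algorithm, and test whether its order passes. In the second setting, do the same with Lemmas 5 and 6 for every multiset $\mathsf M$. There are at most $(n+1)^{|\mathsf D|}=2^{o(N)}$ multisets.

For $C$ large enough, all these instances meet the stated restrictions, and the accuracy $k^{-Ck/d}$ suffices for Lemma 6. A passing order is therefore returned for some instance exactly when the sparse system is solvable. Since $k\log k=O(N)$, the total time is $2^{O(cN)+o(N)}$. For small $c$ this contradicts ETH.

For part 2, take $r=\lfloor\log N/\log\log N\rfloor$ and $d'=\lfloor N/\log N\rfloor$. Now $\ell=O(\log N)$, and we may take $k=\Theta(N\log\log N/\log N)$. Thus $\ell=O(\log k)$ and $k\log k/\log\log k=O(N)$. The same argument applies. ∎

## IV. Examples and applications

### A. Gaussian input

Every smooth source is nearly uniform on a short interval. We use the channel to confine the hard instance to such an interval.

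**Theorem 3.** *Assume ETH. Fix a source as in Section II that has a positive Lipschitz density near its median, such as the standard Gaussian. Let $P_X$ and an arbitrary finite channel be part of the instance. Then both parts of Theorem 2 hold, with constants depending on $W$ and with defect at most $d+2$ in part 1.*

*Proof.* Take a uniform-source instance from the proof of Theorem 2, built with $k-2$ symbols, which we call *old*. Let $\varepsilon$ be its accuracy and $p_{\min}$ its least probability. For a small $\delta\le1/8$, multiply the old probabilities by $\delta$. Add two symbols $\mathsf L,\mathsf R$, each of probability $h=(1-\delta)/2$.

The new channel has two modes with disjoint output alphabets.

- With probability $1-\theta$ it outputs a sign. The conditional mean $s(X)$ of the sign is $-1$ on $\mathsf L$, $0$ on old symbols, and $1$ on $\mathsf R$.
- With probability $\theta$ it sends old symbols through the old channel, and maps both $\mathsf L$ and $\mathsf R$ to an erasure.

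The zero-mean vectors supported on old symbols form an invariant subspace of $T^*T$ of codimension two. On it, $T^*T$ is $\theta$ times the old operator. Hence the defect grows by at most two.

The sign is unbiased, so

$$\|Tm^\sigma\|^2=(1-\theta)\,\mathbb E[Ws(X)]^2+\theta V(\sigma),$$

where $V(\sigma)\in[0,1]$ is the value of $\mathbb E[\mathbb E[W|Y]^2]$ in the second mode.

Call an order *centered* if $\mathsf L$ and $\mathsf R$ occupy its two ends. All centered orders give the same value $\Gamma$ of $|\mathbb E[Ws(X)]|$, and $\Gamma$ is bounded below by a positive constant. If mass $a\le\delta$ precedes the first of the two large cells, the integral of $Q$ over that cell grows by

$$\int_0^a\big(Q(u+h)-Q(u)\big)\,du\ \ge\ a\big(Q(3/8)-Q(1/8)\big).$$

The last factor is positive because $W$ has no atoms. The other end behaves in the same way. Thus every other order has $|\mathbb E[Ws(X)]|\le\Gamma-c_1\delta p_{\min}$, where $c_1>0$ depends only on $W$. Take $\theta=c_2\delta p_{\min}$ with a small rational constant $c_2$. Then every noncentered order is at least $\theta$ from optimal.

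In a centered order, the old symbols quantize $Q(\frac12+\delta U)$, where $U$ is uniform on $[-\frac12,\frac12]$. By the Lipschitz assumption,

$$Q(\tfrac12+\delta U)=Q(\tfrac12)+\delta Q'(\tfrac12)U+O(\delta^2),\qquad Q'(\tfrac12)>0.$$

Conditional expectation is a contraction in $L^2$. It follows that

$$V(\sigma)=V_0+\delta^3Q'(\tfrac12)^2\big(V_{\rm old}(\sigma)+O(\delta)\big),$$

where $V_0$ does not depend on $\sigma$, and $V_{\rm old}$ is the objective $\|Tm\|^2$ of the old instance.

Take $\delta=c_3\varepsilon$ with a small rational constant $c_3$, so that the $O(\delta)$ term is at most $\varepsilon/4$. An order that is $\theta\delta^3Q'(\frac12)^2\varepsilon/4$-optimal is then centered, and it induces an $\varepsilon$-optimal order of the old instance. This accuracy is $2^{-O(\ell)}$, and all the new numbers have $O(\ell)$ bits. The proof of Theorem 2 now applies. ∎

### B. Uniform input: the accuracy threshold

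For a uniform source and a channel of defect zero, all orders have the same MMSE. Theorem 2 with $d=1$ shows that one exceptional singular value already makes exact design take time $k^{\Omega(k)}$ under ETH. The constant $\rho$ may be arbitrarily close to one.

The dependence on accuracy is also optimal. For $1\le d\le k/\log\log k$, Theorem 1 attains any accuracy $k^{-o(k/d)}$ in time $k^{o(k)}$, while Theorem 2 excludes this at accuracy $k^{-Ck/d}$. For unrestricted channels, accuracy $k^{-o(1)}$ is attainable in time $k^{o(k)}$, and accuracy $k^{-O(\log\log k)}$ already takes time $k^{\Omega(k)}$. Part 2 of Theorem 2 rules out time $2^{O(k)}$ even at inverse polynomial accuracy.

### C. Uniform output: index assignment

With uniform $P_X$ the cells are fixed, and only their labels are chosen. Theorem 2 therefore bounds the complexity of index assignment for equiprobable scalar quantizers. The bound persists if the receiver simply outputs the centroid $m^\sigma_Y$. For the channel of Lemma 6, the distortion is then

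$$\mathbb E[W^2]+(1-2\rho)\|m^\sigma\|^2+2\eta E(\sigma),$$

and (6) again separates passing from failing orders.

Lemma 5 with $d=1$, followed by the merging step of Lemma 6, also gives a purely combinatorial statement. Given $a,w\in\mathbb Z^k$ with entries of $O(k\log k)$ bits, deciding whether

$$\sum_i a_iw_{\pi(i)}=0$$

for some permutation $\pi$ takes time $k^{\Omega(k)}$ under ETH. The square of this sum is the QAP objective for the matrices $aa^\top$ and $ww^\top$. Thus the bound of [10] holds even when both matrices have rank one.

## V. Conclusion and possible extensions

The search over cell orders in [1] can be shortened to about $2^k$ steps when the channel has defect zero. Under ETH, it cannot be shortened to $k^{o(k)}$ steps for general channels, even at defect one. The bounds concern worst-case channels and do not determine the constant in the exponent. Two questions remain open.

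- **Polynomial accuracy.** At accuracy $k^{-C}$ the lower bound loses a factor $\log\log k$ in the exponent. The loss comes from the size of the product of the first $3r$ primes in Lemma 3.
- **Uniform source and uniform output together.** Our reductions need freedom in one of the two distributions. When both are uniform, the centroids form an arithmetic progression, and we do not know whether $2^{O(k)}$ time suffices.
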